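# Go Endgames under Positional Superko: Sums of Simple Regions Are EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A Go endgame falls apart into regions separated by unconditionally alive walls, and solvers try to analyse these regions one at a time. Under positional superko (PSK) this has been done for local games without cycles. We determine what happens when the regions contain kos. Call an empty point *neutral* if it touches walls of both colours. We prove that deciding the winner of a given position under PSK, with area scoring and no suicide, is EXPSPACE-complete even if every region has at most ten empty points that are not neutral. The regions may be large, but in our construction all except one contain at most one ko. Under basic ko, with endless play not counted as a Black win, the same problem is EXPTIME-complete. The best earlier lower bound for Go endgames was PSPACE-hardness. The proof shows that regions which never touch can check arbitrary constraints on each other through the number and size of their ko threats.

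## 1 Introduction

Decomposition is the main tool for playing large Go positions exactly. Living groups divide the board, each part is analysed alone, and the results are combined [2, 9]. Kharma and Schintke [6] bring this tool to positional superko, and it is one of the components with which they solve boards of up to 30 points. Their local games are acyclic by design: a line counts as lost as soon as a defending stone is captured. This excludes every ko.

One would like to remove that restriction. There is some reason for hope, because separate regions share only the turn and the ban on repetition. The known hardness results also leave room. Wolfe [15] proved Go endgames PSPACE-hard, which is what one expects of sums of short games. Robson's EXPTIME-hardness proof for basic ko [12] joins all its kos into one connected fight. Under superko, the published bounds we know are PSPACE-hardness and membership in EXPSPACE, even for unrestricted positions [4, 17].

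This paper shows that, in the worst case, decomposition gains nothing. Our contributions are:

- **The complexity of endgames with kos** (Theorem 1). Positions whose regions have at most ten non-neutral empty points each are EXPSPACE-complete under superko and EXPTIME-complete under basic ko.
- **One-way moves from a single region** (Section 3). One four-move cycle, supported by two kos, lets a collection of reversible kos simulate directed geography.
- **Communication without contact** (Sections 4 and 5). A ko fight adds up threats over the whole board. By choosing the sizes of the threats, we make such fights test arbitrary clauses about kos in other regions.
- **Limits on solvers** (Section 6). No polynomial-space method combines such regions exactly under PSK. Certificates that can be checked in exponential time would imply EXPSPACE = NEXPTIME.

## 2 Background

We use the rules of [6]: area scoring with a half-integer komi, no suicide, and two consecutive passes to end the game. Under PSK a stone move must create a board that has not occurred before. Situational superko bans a board only if it occurred with the same player to move. Basic ko bans only the board that stood just before the opponent's last move, and we do not count endless play as a Black win. The input is a rectangular board with stones and a komi. Black moves, and the history starts with this board.

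**Definition 1.** A *wall* is a chain with at least two *private eyes*, that is, empty points whose neighbours all belong to the chain. A *region* is a connected component of the points outside the walls and their private eyes. An empty point is *neutral* if it touches a black wall and a white wall. A position is *simple* if each region has at most ten empty points that are not neutral.

A stone on a neutral point joins a wall. So, while the walls stand, a neutral point is played at most once.

**Theorem 1 (Endgames).** *Deciding whether Black wins a simple position is EXPSPACE-complete under positional and under situational superko. It is EXPTIME-complete under basic ko.*

We reduce from *succinct geography*. Left vertices $v$ and right vertices $u$ are $n$-bit strings, and two circuits $C,C'$ are given. A token starts on a left vertex $v_0$. Black moves it from $v$ to $u$ if $C(v,u)=1$, and White moves it from $u$ to $v$ if $C'(u,v)=1$. No vertex may be visited twice, and a player who cannot move loses.

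This problem is EXPSPACE-complete by the standard passage to succinct inputs [11]. One applies the reduction from quantified formulas to bipartite geography [7, 14] to the formula of an alternating exponential-time computation [3]. If repetitions are allowed and endless play is won by White, the problem is alternating reachability, which is EXPTIME-complete [3].

## 3 A Ko Game with One-Way Moves

A ko has two adjacent points $x,y$. It is *on* if a black stone stands on $x$ and *off* if a white stone stands on $y$. Black's capture turns it on and White's turns it off.

The *ratchet* consists of four points $a,b,c,d$ in a row, two kos $M,N$ and two chains. A black chain $Z$ has as liberties the empty points among $c,d,y_M$. A white chain $Z'$ has as liberties the empty points among $a,b,x_N$. Figure 1 in Section 4 shows the stones. We say that $A$ is on if $a$ holds a black stone, and that $D$ is on if $d$ is empty. Put
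$$\zeta=[Z\text{ has at least two liberties}]+[Z'\text{ has one liberty}].$$
The ratchet is meant to run through the cycle in Table 1.

| State | $abcd$ | $M$ | $N$ | $\zeta$ | Reached by |
|---|---|---|---|---|---|
| $S_0$ | `XX..` | off | off | 2 | step 8: $M$ off |
| $S_1$ | `XX.O` | off | off | 1 | step 1: $D$ off, by White $d$ |
| $S_2$ | `XX.O` | on | off | 2 | step 2: $M$ on |
| $S_3$ | `..OO` | on | off | 0 | step 3: $A$ off, by White $c$ |
| $S_4$ | `..OO` | on | on | 0 | step 4: $N$ on |
| $S_5$ | `X.OO` | on | on | 1 | step 5: $A$ on, by Black $a$ |
| $S_6$ | `X.OO` | on | off | 0 | step 6: $N$ off |
| $S_7$ | `XX..` | on | off | 2 | step 7: $D$ on, by Black $b$ |

*Table 1: The ratchet. `X` is a black stone and `O` a white one.*

The kos, $A$ and $D$ are *items*. An *item move* turns one item on (Black) or off (White). Besides ko captures and the moves of the table, each of the four patterns allows one more item move:

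- White $c$ turns `XX..` into `..O.`
- Black $c$ turns `XX.O` into `XXX.`
- Black $b$ turns `..OO` into `.X..`
- White $b$ turns `X.OO` into `.OOO`

**Variables.** A binary variable has two items, and its value is the one that is on. A ternary variable has three kos, and its value, $0$, $1$ or $\bot$, is the one that is off. A variable is *open* if all its items are on. Black changes a variable by opening it, after which White closes it. The items $A,D,M,N$ form binary variables with partner kos $\bar A,\bar D,\bar M,\bar N$.

The *data* are binary variables $u_1,\dots,u_n$, ternary variables $v_1,\dots,v_n$, binary variables $g$ for gate values, and a single *goal* ko. We pad $C$ and $C'$ to the same number of gates. The *blank* value is $0$ for binary and $\bot$ for ternary variables.

**The program.** Further binary variables form a counter. It points to a *location* on a cycle, with adjacent locations differing in one bit (codes $0\cdots0$, $10\cdots0$, …, $1\cdots1$, $01\cdots1$, …). An edge of the cycle may carry a *door*, a CNF condition on the data. Each location permits at most one further variable to be opened.

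- To *choose* a variable, we use a location that permits it, preceded by a door requiring it to be blank. For a ternary variable, the next door requires it not to be blank.
- To *erase* a variable, we use the mirror image of this.
- *Step $i$* is a location that permits the variable of that step. The edge before it requires $S_{i-1}$ and the edge after it requires $S_i$, where $S_8=S_0$.

The cycle is as follows, padded to even length.

1. Choose $u$.
2. Choose $g$. Pass a door requiring that $g$ lists the gate values of $C(v,u)$ with output 1. Erase $g$.
3. Steps 4 and 5.
4. Erase $v$.
5. Choose $v$.
6. Choose $g$. Visit a location where the goal may be turned on if $g$ lists the gate values of $C'(u,v)$ with output 0. Pass a door requiring these gate values with either output. Erase $g$.
7. Steps 6, 7, 8, 1, 2, 3.
8. Erase $u$.

In a *resting state* every variable has a value, the goal is off, and the counter shows a location. The ratchet is in the state belonging to that place in the program, which at step $i$ means $S_{i-1}$ or $S_i$.

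An *open state* has one more item on. Either the counter bit of an edge is open and the edge's requirements hold, or the variable or goal permitted at the location is open. At step $i$ the ratchet is then in whichever of $S_{i-1},S_i$ has more items on.

In the *ko game* the players alternate item moves. Black must create open states and White must create resting states. No state may recur, and a player who cannot move loses. Play starts at the last location of part 8, with $v=v_0$ and with $u,g$ blank.

**Lemma 1 (Simulation).** *Black wins the ko game if and only if he wins the geography game.*

*Proof sketch.* Paths merge only where a variable is erased. A repetition stops Black in part 4 and White in part 8. The ratchet defeats a player who leaves a merge backwards. Full proofs of all statements are in Appendix A. ∎

**Describing the states by terms.** A *literal* says that an item is on or that it is off, and a *term* is a conjunction of literals. The *setting* $\kappa$ of a state is everything except its data. There are polynomially many settings, and each restricts the data by a CNF. Let $\zeta_\kappa$ be the value of $\zeta$ in $\kappa$, and let $\pi_\kappa$ be the term that describes its kos. Two resting settings have different terms, and so do two open settings.

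For each player we can therefore list polynomially many *forbidden terms* that cover exactly those assignments to the kos which occur in none of the states he may create. We add three terms that mention $A$ or $D$:

- for White, "$D$ on and $\bar D$ on";
- for Black, "$\pi_\kappa$ and $A$ off", for the open settings $\kappa$ of steps 3 and 5.

No state satisfies a term forbidden for its creator.

**Lemma 2 (Deviations).** *Let Black make an item move in a resting state, or White in an open state. Then one of the following holds for the result.*

1. *It is a state of the kind that the mover must create.*
2. *It satisfies a term forbidden for the mover.*
3. *It satisfies $\pi_\kappa$ for a setting of that kind, and $\zeta<\zeta_\kappa$ if Black moved, or $\zeta>\zeta_\kappa$ if White moved. Both $Z$ and $Z'$ are on the board. The ratchet shows a pattern of Table 1, or `XXX.` after Black's move, or `.OOO` after White's.*

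## 4 Communication through Ko Threats

All regions are assembled from the pieces in Figure 1. A *key* of a chain is a liberty that touches a wall of the chain's own colour, so the owner saves the chain by playing there. Valuable chains carry a *tail*, a long dead-end line of stones between opposing walls.

```
 # # #     # # #     # # o     # o     # o # o     # o B o     # W # o B o
 W . #     W . W     W . B     W B     W x y B     W x y B     # W W B B o
 # o #     # o #     # o o     # o     # o # o     # o o o     W a b c d B
                                                               # W W B B o
                                                               # W # o B o
  key       shared keys      contact     ko        reserve       ratchet
```

*Figure 1: `#` and `o` are stones of black and white walls. `B` and `W` are stones of other chains. The first piece is also used with the colours exchanged. In the ratchet, $Z'$ lies above and below $a,b$, and $Z$ above and below $c,d$. In the ko $M$, the chain $Z$ replaces the wall above $y$. In $N$, the chain $Z'$ replaces the wall above $x$.*

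**Targets.** A *target* is a chain with a tail whose liberties are all keys. Initially it has two, both neutral. If an unconnected target has exactly two keys, the opponent can make a *threat* by playing one of them.

Each white target has a *class* $i\in\{0,\dots,J\}$. A black target is either *plain* or has two *escorts* of some class $i<J$. These are white targets with three keys, each sharing a different one of the black target's keys. If White threatens an escorted target and Black connects it, one escort is left with two keys, so Black gains a threat of class $i$.

**Readers.** A *reader* is a chain that touches some targets of the other colour, each at two contacts. If it is in atari, a threat against one of these targets can be met by capturing the reader. This gives all its targets two more keys. A reader in atari therefore yields only one threat.

Each ko has a white reader at $x$ and a black reader at $y$. The ratchet has a white reader at $a$ and a black reader at $d$. Each of these has one eye and no other liberty apart from the named point. Turning an item on takes its black reader out of atari and puts its white reader into atari. The chains $Z$ and $Z'$ are readers too, without eyes. Every reader has an *extra target*, which is of class $J$ if it is white and plain if it is black.

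**Sites.** There are sites $j=0,\dots,J$. A site is the ko piece with both points empty, and we rename these points $q,p$. Its white chain is the *prize* and its black chain is the *stake*. Both have an eye and a tail. They are also joined by $m_j\ge3$ *links*. A link is a white target of class $J$ that shares one key $t$ with the prize and its other key $t'$ with the stake.

A site is *closed* once its prize is connected to a wall. Black *arms* an unclosed site by playing every $t$, which White answers at $t'$. He can then throw in at $q$ and start a ko for the prize and the stake.

The tails have the following lengths, where $\Lambda$ is large and $\Delta=(J+1)\Lambda$.

| Prize | Stake of site $j$ | White target of class $i$ | Black target |
|---|---|---|---|
| $\Lambda$ | $(2j+1)\Delta$ | $(2i+2)\Delta$ | $(2J+3)\Delta$ |

Black must answer every threat. In the ko at site $j$, White must answer only threats of class at least $j$.

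**Reserves.** A *reserve* is like a ko that is on, except that White's capture at $y$ joins a wall and is final. We call this capture *using* the reserve. A second black reader, the *store*, also touches $y$. It has an eye and one further liberty $z$, whose other neighbours are white walls. Reserves are not items.

**Definition 2.** The *balance* at site $j$ is $F_j=\beta_j-\omega_j$. Each black reader in atari adds 1 to $\beta_j$, and each white reader in atari adds 1 to $\omega_j$. Among the unconnected targets that have two keys and touch no reader in atari,

- $\beta_j$ also counts the white ones of class at least $j$, except the links of site $j$;
- $\omega_j$ also counts the black ones that are plain or have escorts of class below $j$.

A threat is a *forcing move*. Its *answer* is to capture the target's reader if that is in atari, and to play the other key otherwise. At an unclosed site, Black's move at $p$ is also forcing, and so is his move at $q$ unless the site is armed. White answers these by closing the site, at the key $t$ of a link if one is left and at $q$ otherwise.

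A position is *regular for* a player if it arises from the start by item moves, uses of reserves, and forcing moves of his opponent that he has answered. We also require that $Z,Z'$ are on the board and that the ratchet shows a pattern of Table 1. The komi is set so that Black needs a net gain of tails.

**Lemma 3 (Ko fights).** *Let Black be to move.*

*(a) If the position is regular for Black and $F_j\ge1$ for some $j$, then Black wins.*

*(b) If the position is regular for White and Black throws in at an armed site with $F_j\le0$, then White wins.*

*Proof sketch.* White takes the ko first, so Black needs one more threat than White. Ignoring a counted threat costs more than the ko is worth. ∎

## 5 The Reduction

Let $e(\pi)$ be the number of false literals of a term $\pi$. We create the following sites, each with a function $f_j$.

| One site for each | $f_j$ |
|---|---|
| term $\pi$ forbidden for White | $10-20\,e(\pi)$ |
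| resting setting $\kappa$ | $-2\zeta_\kappa-20\,e(\pi_\kappa)$ |
| literal $\lambda$ about a ko, and the literal "$A$ off" | $-40+20\,e(\lambda)$ |

Site $0$ belongs to "$D$ on and $\bar D$ on", and site $J$ belongs to "$A$ off". Put $K=1000J$. Let $h$ be the number of items that are on, minus that number in a resting state. We arrange that
$$F_j=Kh+2\zeta+f_j \tag{1}$$
after every sequence of item moves that leaves $Z$ and $Z'$ on the board.

**Items.** Each $f_j$ is affine in the items. So turning an item on must add a fixed vector with entries in $\{K-20,K,K+20\}$, apart from its effect on $\zeta$.

Any vector with entries in $[K-50,K+100]$ is a sum $P+Q$ of nonnegative vectors with $P$ nonincreasing and $Q$ nondecreasing. To see this, let $P_j$ be the total decrease after coordinate $j$. Besides the extra targets, we give

- the black reader $P_i-P_{i+1}$ targets of class $i$, where $P_{J+1}=0$;
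- the white reader $Q_0$ plain targets, and $Q_{i+1}-Q_i$ targets with escorts of class $i$.

Out of atari these readers count $P_j+1$ and $Q_j+1$, and in atari they count 1. Turning the item on therefore adds $P+Q$. The vector of $D$ is nonincreasing and that of $A$ is nondecreasing, so one reader suffices for each. Giving $Z$ three targets of class $J$ and $Z'$ three plain targets, extra targets included, produces the term $2\zeta$.

**Reserves.** In the same way, using a reserve subtracts a vector $r$ of our choice. The reserve *covers* a position if $F\le r$ in every coordinate. We build three copies of each reserve below. Unspecified entries are $K+100$.

- For each term forbidden for Black, one reserve has $r_j=K-30$ at the sites of the term's literals.
- For each open setting $\kappa$ there are two reserves. At site 0 and at the sites of the literals of $\pi_\kappa$, all open states with this setting have the same balance $\varphi_j$.
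  - The *first* reserve has $r_j=\varphi_j-1$ at these literal sites.
  - The *second* has $r_j=\varphi_j$ at these literal sites and $r_0=\varphi_0-1$.

Let $\tau$ count the targets of all readers other than stores, together with their escorts. Every store gets $\sigma=\tau+2J+5$ targets of class $J$.

**Constants.** Let $G_j$ be the balance of the start position as built so far, without links, minus the value required by (1). Put $E=2\max_j|G_j|+6$ and $m_j=G_j+E$. Add $\sum_jm_j-E\ge0$ plain black targets, each *alone* in its region. Now (1) holds.

The regions are the ratchet, the other kos, the reserves, the sites and the lone targets. They have at most 10, 3, 5, 4 and 0 non-neutral empty points, respectively, so the position is simple.

**Lemma 4 (Exact balances).** *In a resting state, $F_j\le0$ for all $j$, with equality at the site of its setting. In an open state, $F_j\ge K/2$ for all $j$, and no reserve covers the state.*

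*Proof.* The bounds follow from (1), since $0\le\zeta\le2$ and there are at most $J$ items. In an open state, the site of a false literal has balance at least $K-20$. This rules out the reserves of forbidden terms and of other settings. The two reserves of the state's own setting fall short by one. ∎

*Proof sketch of Theorem 1.* If White leaves the ko game, some balance is positive and Black wins that site. If Black leaves it, a reserve covers the position, and White then disables the store. Because the balances are exact, a single threat played to lift a repetition ban is punished in the same way. ∎

## 6 Discussion

A sum of local games that each last polynomially many moves can be solved in polynomial space by depth-first search. This includes the acyclic region games of [6]. Theorem 1 shows what it costs to admit cycles.

**Corollary 1.** *For simple positions under PSK:*

1. *No polynomial-space algorithm decides the winner.*
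2. *Unless EXPSPACE = NEXPTIME, no sound and complete certificate format for Black wins can be checked in time $2^{n^{O(1)}}$ on boards with $n$ points.*

The first part follows from the space hierarchy theorem. For the second, guess the certificate and check it.

Kharma and Schintke leave certificates for PSK as an open problem. Under basic ko, a table of winning positions with their distances to the win is a certificate of exponential size. Corollary 1 indicates that PSK has no complete analogue, even after decomposition. It does not rule out sound local rules that are incomplete, or small certificates for particular boards.

## 7 Related Work

Berlekamp and Wolfe [2] treat Go endgames as sums, and Müller [9] turns this into a search method. Generalized thermography [10] extends the analysis to kos under assumptions about the available threats. Morris [8] and Yedwab [16] proved sums of small games PSPACE-hard, and Wolfe [15] carried this over to Go. Wolfe restricts the size of the local canonical game trees, whereas we restrict the number of non-neutral points.

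Lichtenstein and Sipser [7] proved Go PSPACE-hard. Robson proved EXPTIME-completeness under Japanese rules [12], and EXPSPACE-completeness for no-repetition versions of other games [13]. From [12] we take the ideas of using kos as variables and of punishing a deviation by a challenge. There the challenge follows paths of stones that lead to the kos. Ours uses no such paths. Demaine and Hearn [4] note that kos alone give undirected geography under superko, which matchings solve [5]. This is why we need the ratchet.

Walls are a special case of Benson's unconditional life [1]. Counting ko threats is standard Go technique, and the ratchet's cycle of two sacrifices and two captures is of the traditional "eternal life" type. The argument that a permanent stone cannot repeat a board is taken from the static analysis of [6].

## 8 Conclusion

Separate regions of a Go board can enforce arbitrary constraints on each other through ko threats. As a result, simple positions are as hard as arbitrary ones: EXPSPACE-complete under superko and EXPTIME-complete under basic ko.

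*Limitations.* Our regions have polynomially many stones and neutral points. We do not know whether the theorem holds with a bounded total number of empty points per region. The positions are constructed, so the result says nothing about the values of empty boards.

## A Proofs

### A.1 Setting

**Drawing.** Every region is planar. A site consists of parallel connections between its prize and its stake. The chain $Z$ loops around the reader at $d$ and that reader's targets, and $Z'$ loops around the reader at $a$ in the same way. Everything else is a tree, apart from eyes and pairs of contacts.

Draw the chains as lines one stone wide that stay far apart outside the pieces of Figure 1. An eye is a ring of eight stones. Outside the pieces, surround each chain by wall stones of the other colour, including the diagonal points. Continue the wall stones of each piece outwards. Every part of a wall then borders free space, where we attach a block with $J+10$ private eyes.

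Each tail is joined to its chain by two further stones in line, its *neck*. Let $\nu$ be the number of region points outside the tails, and put $\Lambda=\nu+1$. Stretching the drawing by a factor $s$ makes $\nu$ grow linearly in $s$ and leaves a free square of side $\Omega(s)$ beside every chain. Tails have length $O(J^2\nu)$, so for a polynomial $s$ they fit into these squares as serpentines. Finally, let the walls grow until all unused points are filled.

**Komi.** Let $s_0$ be Black's margin when walls, private eyes and tails are counted for their initial owners. The komi is $s_0+\nu+\frac12$. If Black keeps his walls and makes a net gain of at least $\Lambda$ tail points, his margin is at least $s_0+2\Lambda-\nu$ and he wins. If White keeps his walls and has no net loss of tail points, the margin is at most $s_0+\nu$ and White wins.

**Legality.** The player whose strategy we describe never fills a private eye. Before Lemma 5 below takes over, his opponent has time to fill at most $J+4$ of them, so no wall is captured. Three kinds of move then create a new board and are legal.

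- A move next to one's own wall. An earlier stone of that colour on that point would still be there.
- The capture of a reader or of a chain with a tail, since its stones stood on all earlier boards.
- A throw-in, the first capture in a site's ko, and a recapture after one's own threat has been answered. The first two place a colour on a point for the first time. For the third, the threat placed a new permanent stone, and the ko has not changed hands since.

An immediate recapture in a ko is illegal under all three rules.

**Lemma 5 (Cleanup).** *Suppose the opponent is to move. Select chains of the player with tails, each connected to a wall or having at least two keys, with no key shared between them. The player can keep these tails and also gain the tail of a chain he has just captured.*

*Proof.* Treat the two neck points of the captured tail as its keys. When the opponent takes a key of something not yet secured, the player takes another of its keys. Otherwise he takes a key of anything not yet secured. This connects all selected chains and encloses the captured tail by his walls.

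He then fills the enclosed space, every point of which touches one of his walls. Once it has no empty point, it holds no opposing stone. Only then does he start to pass. The opponent alone has finitely many moves, since each adds a stone of his colour. ∎

### A.2 Proof of Lemma 1

Orient the moves in the direction of the program. Forward choices arise only where a variable is chosen and at the goal. Black decides the binary variables and White decides the ternary ones.

A state has two predecessors only where a variable is erased. For a binary variable this *merge* is the resting state with value 0, which White creates. For a ternary variable it is the open state, which Black creates.

Suppose all moves so far were forward. A backward move is then possible only at a merge, towards a predecessor that was not just left. Within a block of erasures, the states above that predecessor form a tree. None of them has been visited, because forward play from there would have reached the merge earlier. In this tree, play can only continue backwards. There are three cases.

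- **Erasing $g$.** Black turned back. The values of $g$ in this tree are incorrect, so he cannot pass the door and loses.
- **Erasing $u$.** Black turned back. Play reaches step 3 with the ratchet in $S_3$. No Black move produces $S_2$, so he loses.
- **Erasing $v$.** White turned back. Black continues to step 5, where the ratchet is in $S_5$, and turns $\bar A$ on. No White move produces $S_4$, and turning $\bar A$ off repeats. White loses.

So we may assume that both players move forward. If Black chooses a non-edge, he is stopped by the door in part 2. If White chooses a non-edge, Black turns the goal on, and White's only reply would repeat.

The states of parts 1 to 3 contain $v$, and those of parts 4 to 7 contain $u$. Those of part 8 contain the newly chosen $v$. Nothing repeats while these vertices are new.

The state at the end of part 4 depends only on $u$. If Black chooses an old $u$, play therefore runs into a visited state. The first such state is a merge of part 4, so Black cannot move. Likewise, an old $v$, including $v_0$, stops White at a merge of part 8. ∎

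### A.3 Proof of Lemma 2

Suppose the result satisfies no forbidden term. Its kos then agree with a state of the required kind.

If the move was a ko capture, it opened or closed a variable or the goal as permitted there. The counter and the four partners determine the ratchet's state, so the result is that state.

Otherwise the move was made on $a,b,c$ or $d$, and the kos are unchanged. A resting state and an open state have the same kos only at steps 1, 3, 5 and 7. The table lists every such move. None captures $Z$ or $Z'$.

| Step | Mover and ratchet state | Move | Result |
|---|---|---|---|
| 1 | White, $S_0$ | $d$ | intended |
| 1 | White, $S_0$ | $c$ | $D$ and $\bar D$ on, forbidden |
| 1 | Black, $S_1$ | $c$ | `XXX.`, $\zeta=1<2$ |
| 3 | White, $S_2$ | $c$ | intended |
| 3 | Black, $S_3$ | $a$ | $S_6$, $\zeta=0<2$ |
| 3 | Black, $S_3$ | $b$ | $A$ off, forbidden |
| 5 | Black, $S_4$ | $a$ | intended |
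| 5 | Black, $S_4$ | $b$ | $A$ off, forbidden |
| 5 | White, $S_5$ | $b$ | `.OOO`, $\zeta=1>0$ |
| 7 | Black, $S_6$ | $b$ | intended |
| 7 | White, $S_7$ | $d$ | $S_2$, $\zeta=2>0$ |
| 7 | White, $S_7$ | $c$ | $D$ and $\bar D$ on, forbidden |

In `XXX.` the three stones have joined $Z$, whose only liberty is $d$. In `.OOO` they have joined $Z'$, whose only liberty is $a$. ∎

### A.4 Proof of Lemma 3

During the fight, the winner counts and answers as if every reader kept the status it had at the start. He makes only threats counted at site $j$. From a reader of his own in atari he takes just the threat against its extra target. If his chain $Z$ or $Z'$ is in atari, he keeps that threat for last.

A threatened target can be saved only by playing its other key or by capturing its reader. Readers in atari other than $Z,Z'$ are captured at their eye and touch no other reader. So each answered threat of the winner changes $F_j$ by one against him.

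Capturing $Z$ or $Z'$ can free other readers. But when the winner plays that last threat, the inequalities below show that the opponent's count is zero. The opponent then has no reader in atari to free, and gains no counted threat.

**(a)** Black arms site $j$ and throws in. Arming does not change $F_j$. He answers every White threat, and each such exchange raises $F_j$ by at least one: it removes a counted threat, removes a reader in atari, or leaves an escort of class at least $j$ with two keys. Against other moves he plays as follows.

- If White fails to save a link during arming, Black captures it.
- If Black holds the ko and White does not take it, Black captures the prize.
- If White takes the ko, Black makes a counted threat. He attacks a link of another site at $t'$, which connects that site's stake. If White saves the target, Black retakes the ko. Otherwise Black captures the target.

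Every White capture of the ko after the first is preceded by a White threat. Hence $F_j\ge1$ whenever Black needs a threat. Targets are used up, so one of the decisive captures occurs. Black gains the prize at no cost, or gains at least $(2j+2)\Delta$ and loses at most the stake, of length $(2j+1)\Delta$.

Every black target and every other stake is connected or has two keys. After the prize is captured, the stake of site $j$ is safe too. White cannot play $p$ before filling the vacated neighbour of $q$, and Black replies to that move at $p$. Lemma 5 completes the win.

**(b)** White takes the ko at $p$, which puts the stake in atari. While he holds the ko he answers threats of class at least $j$. If Black makes any other move except a recapture, White captures the stake. He gains $(2j+1)\Delta$ and gives up at most one target of length at most $2j\Delta$.

Every Black recapture is preceded by a counted Black threat, so $F_j\le-1$ afterwards. White then makes a counted threat. If Black saves the target, White retakes. Otherwise White captures it, gains $(2J+3)\Delta$, and gives up at most one target of length at most $(2J+2)\Delta$.

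In both cases White can also give up all prizes, whose total length is $\Delta$. His remaining targets are connected or have two keys, and Lemma 5 applies. ∎

**Corrected balances.** We also need these strategies in slightly irregular positions. The proof remains valid if the winner omits threats of his own from the count and overcounts the opponent's, provided no answer to his threats frees a reader that he counts as being in atari. Two corrections ensure this.

*The ratchet.* If the ratchet is irregular, the winner omits the threats of those of his two readers along $abcd$ that are in atari. He counts the opponent's chain $Z$ or $Z'$ as out of atari and answers its threats at the keys. This replaces $2\zeta$ in (1) by a number in $[-2,6]$.

Less is needed in case 3 of Lemma 2. In `XXX.` the only new side effect is that capturing the reader at $a$ would free $Z$, so White omits that one threat. In `.OOO` Black likewise omits the threat of the reader at $d$. The correction is then 1.

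*Idle moves.* Call a move *quiet* if it is neither forcing nor a throw-in at an armed site. Call it *idle* if it is also neither an item move nor the use of a reserve. An idle move is one of the following:

- a pass, or the filling of an eye or a ko;
- a move on a key, on $z$, at a site, or on the points of a captured reader;
- the capture of a reader at its eye;
- a move on $abcd$ that switches no item.

Apart from $Z$ and $Z'$, such a move frees no reader of the mover and puts no reader of the other player in atari. If it puts one of the mover's own readers in atari, the winner counts that reader as before. If it touches a target or an escort, he counts that target and its escorts against himself. Together with the ratchet correction, this changes each balance by at most 10.

An idle White move can spoil one site, which Black then avoids. Its stake keeps two keys, since it started with at least four and White makes at most two unanswered moves. If Black has filled the eye of a stake, White's first capture in that ko takes the stake at once.

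### A.5 Proof of Theorem 1

Under superko, a game on $n$ points has $O(3^n)$ moves, so depth-first search needs exponential space. Under basic ko, retrograde analysis needs exponential time. The construction takes polynomial time. It remains to show that the winner of the ko game wins the Go position.

While both players make moves of the ko game, boards correspond to states, and each state always occurs with the same player to move. Both forms of superko then ban exactly the repeated states.

We first record the effect of answered forcing moves, as long as $Z$ and $Z'$ remain on the board.

- If only Black has made them, every $F_j$ is at most the value in (1). The first one lowers $F_0$, unless it was made at site 0. In that case it removes a link there and lowers every other $F_j$.
- If only White has made them, every $F_j$ exceeds the value in (1).

These differences survive a later item move by the same player. We classify that move by its effect on the board without the exchanges. A reader captured in the meantime can only weaken it.

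If White answers by capturing $Z$, he plays $c$ or $y_M$ and thereby also turns an item off. If Black answers by capturing $Z'$, he plays $b$ or $x_N$ and also turns an item on.

**Black wins the ko game.** He follows his winning strategy and answers all threats. Eventually White makes a quiet move $\mu$ that is not a move of the ko game, or that follows a threat. We find an untouched site with positive corrected balance.

- If $\mu$ is idle or Black has captured $Z'$, all balances are at least $K/2-200>0$.
- Otherwise, if $\mu$ uses a reserve, some balance stays positive by Lemma 4.
- Otherwise $\mu$ is an item move, and we apply Lemma 2.
  - In case 1 White must have made a threat, so the site of the resting setting has balance at least 1.
  - In case 2 the site of the forbidden term has balance at least $10-2$.
  - In case 3 the site of $\kappa$ has balance at least $2-1$.

Black wins by Lemma 3(a).

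**White wins the ko game.** He follows his winning strategy and answers all forcing moves. All balances are at most 0 on Black's turns, so a throw-in at an armed site loses by Lemma 3(b). Hence Black eventually makes a quiet move $\mu$ that is not a move of the ko game, or that follows a forcing move. We find a reserve that covers the corrected balances.

- If $\mu$ is idle or White has captured $Z$, all balances are at most 30, and any reserve covers.
- Otherwise $\mu$ is an item move and all balances are at most $K+16$. We apply Lemma 2.
  - In case 1 Black must have made a forcing move. If the first one was at site 0, the first reserve of the setting covers. Otherwise the second one does.
  - In case 2 the term's literal sites have balance at most $K-34$, so its reserve covers.
  - In case 3 the literal sites of $\pi_\kappa$ have balance at most $\varphi_j-2+1$, so the first reserve of $\kappa$ covers.

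White uses a copy that contains neither $\mu$ nor Black's first forcing move. Later threats in that copy do no harm, because the estimates above did not rely on them. Now all balances are at most 0 again.

White continues to answer forcing moves and to win any fight. After Black's next quiet move he plays $z$, which puts the store in atari. Black cannot prevent this, since playing on either liberty of the store puts it in atari himself.

From then on, White closes one site after each quiet Black move. Counting $\mu$, Black makes at most $J+3$ quiet moves before all sites are closed. We check that he cannot win a fight in this period.

Let $\ell$ be the number of lone black targets. Since $F_j\le0$ at the start, the links of the other sites and the targets of all stores number at most $\ell$ plus the number of black targets on readers. Now count every white target as a threat, except the links of site $j$ and the $\sigma$ targets of the disabled store. That store yields one threat, and after its capture at most one more per quiet move. Black therefore has at most
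$$\ell+\tau-\sigma+J+2=\ell-(J+3)$$
threats. White has at least this many threats against lone targets, because each quiet move removes at most one. So the strategy of Lemma 3(b) wins every fight.

Once all sites are closed, White has lost no tail, and he wins by Lemma 5. Together with Lemma 1, this proves EXPSPACE-hardness.

**Basic ko.** Change the ko game so that it bans only undoing the last move, with endless play won by White. The backward moves of Appendix A.2 still lose, because that argument needs no other ban. Forward play now simulates geography with repetitions allowed. The fights and the cleanup use only the ban on immediate recapture, and they are finite. The same construction therefore proves EXPTIME-hardness. ∎
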